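# On the Consistency of SVM$^{\text{perf}}$ as a Class Probability Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-decomposable performance measure can be optimized by thresholding a class probability estimate, or directly by the structural SVM known as SVM$^{\text{perf}}$. The second method has a piecewise linear, hinge-type objective, so one would not expect it to estimate probabilities. We show that it does, provided its measure is strictly concave in the true positive rate and in the true negative rate separately. An explicit formula turns the primal and dual solutions of one kernel SVM$^{\text{perf}}$ problem into an $L_1$-consistent class probability estimate, with no calibration data and no further fitting. The expansion coefficients themselves converge to the odds against the observed labels, truncated at one. For the Q-Mean this holds for every distribution, with a finite-sample bound. For the G-Mean and H-Mean it holds whenever the class probability comes arbitrarily close to 0 and 1. We also show that strict concavity is essentially necessary. For the F-measure, the AM measure and the geometric mean of precision and recall, SVM$^{\text{perf}}$ can assign exactly equal scores to instances that an optimal classifier must separate.

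## 1 Introduction

Narasimhan, Vaish and Agarwal [1] compare two methods for measures that depend on the true positive rate (TPR) and true negative rate (TNR). Their plug-in method tunes a threshold on the output of a class probability estimation (CPE) algorithm, and their consistency theorems require that algorithm to be $L_1$-consistent. Their baseline is SVM$^{\text{perf}}$ [2], whose regret does not appear to vanish in their imbalanced synthetic experiment.

We ask whether the baseline can itself serve as the CPE algorithm. The expected answer is no. For the error rate, SVM$^{\text{perf}}$ is the ordinary SVM, whose limiting score records only whether the class probability exceeds $1/2$ [3]. For any other measure, its objective is still a maximum of finitely many affine functions.

The answer turns out to depend on the curvature of the measure (Table 1). When the measure is concave in each rate, every active constraint acts as a hinge loss with its own margin, and the dual solution mixes these hinges into one data-dependent loss. An ordinary SVM loses information because scores pile up at the kink of its hinge. Strict concavity keeps the scores away from every kink, so the mixture behaves like a differentiable loss.

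**Table 1:** The six measures of [1]. Here $u$ is the TPR, $v$ the TNR and $p=\mathbf P(y=1)$.

| Measure | $\Psi(u,v,p)$ | Does the score yield the class probability? |
|---|---|---|
| Q-Mean | $1-\frac{(1-u)^2+(1-v)^2}{2}$ | Yes, for every distribution (Theorem 7) |
| G-Mean | $\sqrt{uv}$ | Yes, under Assumption R (Theorem 1) |
| H-Mean | $\frac{2uv}{u+v}$ | Yes, under Assumption R (Theorem 1) |
| AM | $\frac{u+v}{2}$ | No (Theorem 10) |
| F$_\beta$ | $\frac{(1+\beta^2)pu}{p+\beta^2(pu+(1-p)(1-v))}$ | No (Theorem 10) |
| G-TP/PR | $\sqrt{\frac{pu^2}{pu+(1-p)(1-v)}}$ | No (Theorem 10) |

**Related Work.** The closest result is that of Bartlett and Tewari [4]. For a fixed decomposable margin loss, they show that kinks produce sparse solutions and prevent estimation of a range of probabilities. Our loss is non-decomposable, and its empirical version has kinks at every sample size. Probabilities are usually obtained from SVMs by fitting a link afterwards [5] or by training many weighted SVMs [6]. Kotłowski and Dembczyński [7] analyze threshold tuning after minimization of a strongly proper composite loss, and note that the hinge minimizer is unsuitable for this purpose.

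Inconsistency results for structural SVMs [8, 9] concern iid structured examples, whereas SVM$^{\text{perf}}$ treats the whole sample as one example. Later surrogate methods obtain guarantees by changing the objective [10–12]. We know of no earlier result on probability estimation by SVM$^{\text{perf}}$. We borrow two ideas: linearizing a concave measure [13], and writing a loss as a mixture of elementary losses [14].

**Organization.** Section 2 defines the estimator and Section 3 proves its consistency. Section 4 treats specific measures and the resulting plug-in classifier. Section 5 gives the converse results. The lemmas are proved in the Appendix.

## 2 Preliminaries

**Problem Setup.** The sample $S=((x_i,y_i))_{i=1}^n$ is drawn iid from a distribution $D$ on $\mathcal X\times\{\pm1\}$. Let $\mu$ be the marginal of $x$, let $\eta(x)=\mathbf P(y=1\mid x)$, and assume $p\in(0,1)$. Write $\hat p$ for the fraction of positives in $S$, and put $q=\min\{p,1-p\}/2$. We work on the event $\hat p\in[q,1-q]$, which fails with probability at most $2e^{-nq/4}$ by Chernoff's bound.

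**Performance measures.** A *measure* is a continuous function $\Psi:[0,1]^2\times(0,1)\to[0,1]$ that is nondecreasing in its first two arguments. The performance of a classifier is $\Psi(\mathrm{TPR},\mathrm{TNR},p)$, and its *regret* is its shortfall from the supremum over all classifiers. We call $\Psi(\cdot,v,p')$ and $\Psi(u,\cdot,p')$ the *sections* of $\Psi$. Let $\omega$ be a common nondecreasing modulus of continuity for all sections with $p'\in[q,1-q]$.

**SVM$^{\text{perf}}$.** Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $K(x,x)\le1$. We assume throughout that $\mathcal H$ is dense in $L_1(\mu)$, as holds for the Gaussian kernel on $\mathbb R^d$.

A labeling $\bar y\in\{\pm1\}^n$ *flips* $i$ if $\bar y_i\ne y_i$. Let $u(\bar y)$ and $v(\bar y)$ be the fractions of positives and of negatives that it does not flip, and set
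$$J(\bar y,f)=1-\Psi\big(u(\bar y),v(\bar y),\hat p\big)-\frac1n\sum_{i:\,\bar y_i\ne y_i}y_if(x_i),\qquad L_S(f)=\max_{\bar y}J(\bar y,f).$$
Up to a rescaling of the score and the regularization parameter, SVM$^{\text{perf}}$ returns
$$\hat f=\arg\min_{f\in\mathcal H}\;L_S(f)+\tfrac\lambda2\|f\|^2 .$$
Since $L_S\ge0$ and $L_S(0)\le1$, we have $\|\hat f\|\le r_\lambda:=\sqrt{2/\lambda}$.

Call $\bar y$ *active* if it maximizes $J(\cdot,\hat f)$. The optimality conditions give a probability distribution $\pi$ on active labelings, the *dual solution*, such that
$$\hat f=\frac1{\lambda n}\sum_{i=1}^n\alpha_iy_iK(x_i,\cdot),\qquad \alpha_i=\pi(\bar y_i\ne y_i).\tag{1}$$
Equivalently, $\hat f$ minimizes $\mathbf E_\pi J(\bar y,f)+\frac\lambda2\|f\|^2$. Our results hold for any measurable choice of $\pi$.

**Cutoffs.** Suppose the sections of $\Psi$ are concave. The *cutoffs* of a labeling with rates $(u,v)$ are
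$$c_{+}(\bar y)=\frac{\partial_u\Psi(u,v,\hat p)}{\hat p},\qquad c_{-}(\bar y)=\frac{\partial_v\Psi(u,v,\hat p)}{1-\hat p}.$$
Derivatives are taken from the right, except at the endpoint 1, and have values in $[0,\infty]$.

---
**Algorithm 1** Class probabilities from SVM$^{\text{perf}}$

1. **Input:** sample $S$, measure $\Psi$, parameter $\lambda>0$.
2. Compute the primal and dual solutions $\hat f$ and $\pi$.
3. Let $a(z)=\pi\big(z\le c_+(\bar y)\big)$ and $b(z)=\pi\big(-z\le c_-(\bar y)\big)$.
4. **Output:** $\hat\eta(x)=\dfrac{b(\hat f(x))}{a(\hat f(x))+b(\hat f(x))}$.
---

Cutoffs are nonnegative, so $\max\{a(z),b(z)\}=1$ for every $z$. Hence $\hat\eta$ is well defined, and
$$a\circ\hat f=\min\Big\{1,\frac{1-\hat\eta}{\hat\eta}\Big\},\qquad b\circ\hat f=\min\Big\{1,\frac{\hat\eta}{1-\hat\eta}\Big\}.\tag{2}$$

## 3 A Generic Proof of $L_1$-consistency

**Assumption C.** The section $\Psi(\cdot,v,p')$ is strictly concave whenever $v>0$, and $\Psi(u,\cdot,p')$ is strictly concave whenever $u>0$.

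By continuity, all sections are then concave.

**Assumption R.** The essential infimum of $\eta$ is 0 and its essential supremum is 1.

**Theorem 1** ($L_1$-consistency of Algorithm 1). Suppose Assumptions C and R hold, $\lambda=\lambda_n\to0$ and $n\lambda_n\to\infty$. Then each of the following tends to 0 in probability:

$$\text{(a)}\quad \mathbf E_x|\hat\eta(x)-\eta(x)|,\qquad\qquad\text{(b)}\quad\frac1n\sum_i|\hat\eta(x_i)-\eta(x_i)|,$$
$$\text{(c)}\quad\frac1n\sum_i\Big|\alpha_i-\min\Big\{1,\frac{\mathbf P(y=-y_i\mid x_i)}{\mathbf P(y=y_i\mid x_i)}\Big\}\Big| .$$

By (c), if $0<\eta<1$ almost surely, the fraction of examples that are support vectors tends to one.

The proof uses five lemmas. The first three are deterministic and require only that the sections be concave. For a concave $\varphi:[0,1]\to\mathbb R$ and $\gamma\in(0,1]$, define
$$\kappa_\varphi(\gamma)=\min_{|\tau-\tau'|\ge\gamma}\frac{2\varphi\big(\frac{\tau+\tau'}2\big)-\varphi(\tau)-\varphi(\tau')}{|\tau-\tau'|}.$$
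The two sections *of a labeling* are $\varphi_+=\Psi(\cdot,v(\bar y),\hat p)$ and $\varphi_-=\Psi(u(\bar y),\cdot,\hat p)$.

**Lemma 2** (Scores avoid the cutoffs). Let $\bar y$ be active and let $s\in\{\pm1\}$. Let $I=\{i:y_i=s\}$, let $F\subseteq I$ be the flipped indices, and put $z_i=s\hat f(x_i)$ and $c=c_s(\bar y)$.

1. We have $z_i\le c$ on $F$ and $z_i\ge c$ on $I\setminus F$. Both inequalities are strict if $\varphi_s$ is strictly concave.
2. If $0<w<\kappa_{\varphi_s}(\gamma)$, at most $2\gamma|I|$ indices in $I$ satisfy $|z_i-c|\le w$.
3. For every $M>0$, $\ \frac1n\sum_{i\in F}(z_i-M)_+\le\omega\big(1/(qM)\big)$.

Fix $M>0$, put $c_y^M=\min\{c_y,M\}$, and define the data-dependent loss
$$\ell(y,z)=\mathbf E_{\bar y\sim\pi}\big(c_y^M(\bar y)-yz\big)_+ .$$
Write $\mathcal R_Q(f)=\mathbf E_Q\,\ell(y,f(x))$ for a distribution $Q$, and identify $S$ with its empirical distribution. Let $\xi=0$ if all cutoffs of active labelings are at most $M$, and $\xi=2\omega(1/(qM))$ otherwise.

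**Lemma 3** (An implicit decomposable loss). For every $g\in\mathcal H$,
$$\mathcal R_S(\hat f)\le\mathcal R_S(g)+\tfrac\lambda2\|g\|^2+\xi .$$

Let $D_S$ be the distribution that picks $x$ uniformly from $x_1,\dots,x_n$ and draws a fresh label according to $\eta(x)$. For $Q\in\{D,D_S\}$, define the approximation error
$$A_Q(\lambda,M)=\sup_\psi\;\inf_{g\in\mathcal H}\Big\{\mathbf E_Q|g(x)-\psi(\eta(x))|+\tfrac\lambda2\|g\|^2\Big\},$$
where $\psi$ ranges over nondecreasing maps $[0,1]\to[-M,M]$. Define the estimation error
$$U=\sup\Big|(\mathbf E_Q-\mathbf E_S)\big[\mathbf 1(y=s)(c-sf(x))_+\big]\Big|,$$
where the supremum is over $Q\in\{D,D_S\}$, $s\in\{\pm1\}$, $c\in[-1,M+1]$ and $\|f\|\le r_\lambda$.

**Lemma 4** (Error bound). Let $\gamma\in(0,1]$ and $w\in(0,\frac12]$. Let $G$ be a set of active labelings, each of which has both cutoffs at most $M$ and satisfies $\kappa_{\varphi_\pm}(\gamma)>2w$. Then for $Q\in\{D,D_S\}$,
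$$\mathbf E_Q|\hat\eta-\eta|\le4\gamma+2\pi(G^c)+\frac{A_Q(\lambda,M)+\xi+12U}{w}.$$

**Lemma 5** (Convergence of the two errors). We have $\mathbf EU\le16(r_\lambda+M+1)/\sqrt n$. If $M$ is fixed and $\lambda_n\to0$, then $A_D(\lambda_n,M)\to0$ and $A_{D_S}(\lambda_n,M)\xrightarrow{P}0$.

**Lemma 6** (Balance of the coefficients). For any measure $\Psi$ and any measurable $B\subseteq\mathcal X$, if $\lambda_n\to0$ then $\frac1n\sum_{i:\,x_i\in B}\alpha_iy_i\xrightarrow{P}0$.

*Proof of Theorem 1.* Fix $\delta\in(0,\frac12)$. We first show that $\pi$ puts little mass near the edges $u=0$ and $v=0$, where curvature may vanish. Let $B=\{\eta>1-\delta\}$ and $B'=\{\eta<\delta\}$. By Assumption R,
$$\tau_0=\tfrac12\min\big\{\mathbf P(x\in B,\,y=1),\ \mathbf P(x\in B',\,y=-1)\big\}>0 .$$
A labeling with $u<\tau_0$ leaves fewer than $\tau_0n$ positives unflipped. By Lemma 6 and $\alpha_i\le1$,
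$$\pi(u<\tau_0)\big(\mathbf P_S(x\in B,\,y=1)-\tau_0\big)\le\frac1n\sum_{x_i\in B,\;y_i=1}\alpha_i\le\mathbf P_S(x\in B,\,y=-1)+o_P(1).$$
Since $\mathbf P(x\in B,\,y=-1)\le2\delta\,\mathbf P(x\in B,\,y=1)$, this gives $\pi(u<\tau_0)\le4\delta+o_P(1)$. The same argument with $B'$ applies to $v$. Thus the set $G$ of active labelings with $u,v\ge\tau_0$ satisfies $\pi(G^c)\le8\delta+o_P(1)$.

Take $\gamma=\delta$. By Assumption C, continuity and compactness, there is a constant $w\in(0,\frac12]$ such that $\kappa_\varphi(\delta)>2w$ for every section whose fixed rate lies in $[\tau_0,1]$ and whose $p'$ lies in $[q,1-q]$.

A concave function with values in $[0,1]$ has derivative at most $1/\tau_0$ on $[\tau_0,1]$. So the cutoffs of labelings in $G$ are at most $1/(q\tau_0)$. Choose a constant $M\ge1/(q\tau_0)$ with $2\omega(1/(qM))\le\delta w$. Since $r_\lambda/\sqrt n\to0$, Lemmas 4 and 5 give
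$$\mathbf E_Q|\hat\eta-\eta|\le21\delta+o_P(1)\qquad\text{for }Q\in\{D,D_S\}.$$
As $\delta$ is arbitrary, (a) and (b) follow.

For (c), Lemma 2(1) shows that a labeling in $G$ flips $i$ exactly when $y_i\hat f(x_i)\le c_{y_i}(\bar y)$. Hence $\alpha_i$ is within $\pi(G^c)$ of $a(\hat f(x_i))$ if $y_i=1$, and of $b(\hat f(x_i))$ if $y_i=-1$. The right-hand sides in (2) are 4-Lipschitz functions of $\hat\eta$, so (c) follows from (b). $\square$

## 4 Consistency for G-Mean, H-Mean and Q-Mean

### 4.1 G-Mean and H-Mean

For $v>0$, both $\sqrt{uv}$ and $\frac{2uv}{u+v}=2v-\frac{2v^2}{u+v}$ are strictly concave in $u$. Both are symmetric in $u$ and $v$, so they satisfy Assumption C and Theorem 1 applies. Assumption R holds, for example, for the Gaussian class-conditional distributions used in [1].

### 4.2 Q-Mean

When the curvature does not vanish at the edges, no condition on $\eta$ is needed.

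**Theorem 7** (Finite-sample bound for all distributions). Suppose every section with $p'\in[q,1-q]$ is $\sigma$-strongly concave and $\Lambda$-Lipschitz, and put $M=\Lambda/q$. Then for all $n$ and $\lambda$,
$$\mathbf E_{S\sim D^n}\mathbf E_x|\hat\eta-\eta|\le\frac{12}{\sqrt\sigma}\left(A_D(\lambda,M)+\frac{192\,(r_\lambda+M+1)}{\sqrt n}\right)^{1/2}+2e^{-nq/4}.$$
If $\lambda_n\to0$ and $n\lambda_n\to\infty$, conclusions (a)–(c) of Theorem 1 hold without Assumption R. The Q-Mean satisfies the hypotheses with $\sigma=\Lambda=1$.

*Proof.* All cutoffs are at most $M$, so $\xi=0$. Every section has $\kappa_\varphi(\gamma)\ge\sigma\gamma/4$. Also $\sigma\le2$, because the sections are nondecreasing with values in $[0,1]$.

Let $\varepsilon>A_Q(\lambda,M)+12U$. We claim that $\mathbf E_Q|\hat\eta-\eta|\le12\sqrt{\varepsilon/\sigma}$. This is trivial if $\varepsilon\ge\sigma/144$. Otherwise it follows from Lemma 4 with $w=\sqrt{\sigma\varepsilon}/6$, $\gamma=9w/\sigma$, and $G$ the set of all active labelings.

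Now let $\varepsilon$ decrease to $A_Q+12U$. Lemma 5 and Jensen's inequality give the bound, as well as (a) and (b). Part (c) follows as in Theorem 1. $\square$

The theorem also covers $\Psi=1-\mathrm{err}^2$, where $\mathrm{err}=p(1-u)+(1-p)(1-v)$. Thus squaring the error rate in the multivariate form of the ordinary SVM makes it a consistent probability estimator.

### 4.3 A plug-in classifier from a single run

Part (a) is the hypothesis that [1] places on its CPE algorithm. Part (b) lets us also remove the sample split used there.

**Theorem 8** (Plug-in consistency without a split). Suppose (a) and (b) hold and the law of $\eta(x)$ has no atoms. Let $\Phi$ be any measure, possibly different from $\Psi$. Let $\hat t\in[0,1]$ maximize the empirical $\Phi$-performance of $\mathrm{sign}(\hat\eta-t)$ on the training sample $S$. Then the $\Phi$-regret of $\mathrm{sign}(\hat\eta-\hat t)$ tends to 0 in probability.

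*Proof.* For $Q\in\{D,D_S\}$ and $\delta>0$,
$$\sup_t\mathbf P_Q\big(\mathrm{sign}(\hat\eta-t)\ne\mathrm{sign}(\eta-t)\big)\le\frac{\mathbf E_Q|\hat\eta-\eta|}{\delta}+\sup_t\mathbf P_Q(|\eta-t|\le\delta).$$
Let $n\to\infty$ and then $\delta\to0$. By the Glivenko–Cantelli theorem and the absence of atoms, the left side tends to 0 in probability.

Glivenko–Cantelli also gives convergence of the empirical TPR and TNR of $\mathrm{sign}(\eta-t)$, uniformly in $t$. By uniform continuity of $\Phi$, both the empirical and the true performance of $\mathrm{sign}(\hat\eta-t)$ therefore converge, uniformly in $t$, to the true performance of $\mathrm{sign}(\eta-t)$. So $\hat t$ asymptotically matches the best threshold on $\eta$.

Finally, given any classifier $h$, choose $t$ with $\mathbf P(\eta>t)=\mathbf P(h=1)$. Among sets of this mass, $\{\eta>t\}$ maximizes the integral of $\eta$. Its TPR and TNR are thus at least those of $h$, so thresholds on $\eta$ are optimal. $\square$

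## 5 Measures that are Not Strictly Concave

For functions $s,t:\mathcal X\to[0,1]$, read $s(x)$ and $t(x)$ as the fractions of positives and negatives flipped at $x$. The population objective of SVM$^{\text{perf}}$ is
$$L_D(f)=\sup_{s,t}\Big\{1-\Psi\Big(1-\tfrac{\mathbf E[\eta s]}{p},\,1-\tfrac{\mathbf E[(1-\eta)t]}{1-p},\,p\Big)-\mathbf E\big[(\eta s-(1-\eta)t)f\big]\Big\}.$$
For finite $\mathcal X$, this is the almost sure limit of $L_S(f)$.

**Theorem 9** (Necessity of strict concavity). Let $\Psi$ depend only on $(u,v)$. Suppose that some section with fixed rate in $(0,1)$ is not strictly concave. Then there is a five-point distribution satisfying Assumption R, with points $x,x'$ such that $\eta(x)\ne\eta(x')$, and a sequence $f_m$ such that
$$L_D(f_m)\to\inf_f L_D(f)\qquad\text{and}\qquad f_m(x)=f_m(x')\ \text{ for all }m.$$

*Proof.* By symmetry, let the section be $\varphi=\Psi(\cdot,v_0)$. By continuity, strict concavity already fails on $(0,1)$. So there are $0<u_1<u_2<1$ such that $\varphi$ lies on or below its chord at some point of $(u_1,u_2)$. Then $\varphi$ minus the chord attains its minimum over $[u_1,u_2]$ at an interior point $u_0$. With $k\ge0$ the slope of the chord,
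$$\varphi(u)\ge\varphi(u_0)+k(u-u_0)\qquad\text{for }u\in[u_1,u_2].\tag{3}$$
Choose $p$ with $p(1-u_0)=(1-p)(1-v_0)$, and define $D$ and $f_m$ as follows.

| Point | Mass with $y=1$ | Mass with $y=-1$ | $f_m$ |
|---|---|---|---|
| $x_+$ | $pu_1$ | $0$ | $m$ |
| $x$ and $x'$ together | $p(u_2-u_1)$ | $p(u_2-u_0)$ | $k/p$ |
| $x_0$ | $p(1-u_2)$ | $p(1-u_2)$ | $0$ |
| $x_-$ | $0$ | $(1-p)v_0$ | $-m$ |

Divide the second row so that $\frac12<\eta(x)<\eta(x')<1$.

Flip all negative mass at $x,x',x_0$, and an equal positive mass at each of these points. This gives rates $(u_0,v_0)$ and a zero linear term. Hence $L_D(f)\ge1-\varphi(u_0)$ for every $f$.

For $f_m$, a maximizer flips mass $O(1/m)$ at $x_\pm$, so forbidding these flips changes the value by $o(1)$. Flipping all mass at $x_0$ and all negative mass at $x,x'$ cannot lower the objective. We may therefore take $v=v_0$ and $u\in[u_1,u_2]$. The objective is then $1-\varphi(u)+k(u-u_0)$, which is at most $1-\varphi(u_0)$ by (3). $\square$

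For measures of TPR and TNR alone, this necessary condition differs from Assumption C only on the edges $u=1$ and $v=1$. The condition concerns $\Psi$ itself and not just how it orders classifiers: $\sqrt{uv}$ falls under Theorem 1, while $uv$ falls under Theorem 9.

The population objective also shows why the G-Mean and H-Mean need a condition on the range of $\eta$. If $\eta\le\frac12$ everywhere, taking $s=1$ and $t=\eta/(1-\eta)$ gives $L_D(f)\ge1=L_D(0)$ for all $f$.

For the remaining measures in Table 1, the learned score itself has exact ties.

**Theorem 10** (Exact ties for AM, F$_\beta$ and G-TP/PR). Let $\Psi$ be one of these measures, and let $\lambda_n\to0$. Let $\mathcal X$ be finite, with every point of positive mass. Suppose $\eta$ takes values in $[0,\frac12)\cup\{1\}$ and attains the value 1. Then, with probability tending to one, $\hat f$ is constant on $\mathcal X_0=\{0<\eta<\frac12\}$.

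*Proof.* All statements below hold with probability tending to one. Let $s_x(\bar y)$ and $t_x(\bar y)$ be the fractions of positives and negatives at $x$ that $\bar y$ flips. For $x\in\mathcal X_0$, Lemma 6 gives
$$\eta(x)\,\mathbf E_\pi s_x-(1-\eta(x))\,\mathbf E_\pi t_x\xrightarrow{P}0 .$$
Hence $\mathbf E_\pi t_x<1$. If $\hat f(x)>0$, every active labeling would flip all negatives at $x$, so $\hat f(x)\le0$. Each of the three measures is strictly increasing in $u$, so every active labeling has $s_x=1$. Therefore
$$\mathbf E_\pi t_x\xrightarrow{P}\frac{\eta(x)}{1-\eta(x)}\in(0,1).\tag{4}$$
Applying Lemma 6 to $\{\eta=1\}$ also gives $\mathbf E_\pi|u-u^*|\xrightarrow{P}0$, where $u^*=\mathbf P(\eta(x)=1\mid y=1)>0$.

For AM, every labeling has $c_-=1/(2(1-\hat p))$. By (4) and Lemma 2(1), $\hat f=-c_-$ on $\mathcal X_0$.

For F$_\beta$ and G-TP/PR, the section $\Psi(u^*,\cdot,p)$ is strictly convex. Suppose $\hat f(x)>\hat f(x')$ for some $x,x'\in\mathcal X_0$. By (4), there is a constant $\delta>0$ such that $\pi(t_x\le1-\delta)\ge\delta$ and $\pi(t_{x'}\ge\delta)\ge\delta$. By Markov's inequality, we can pick one active labeling from each event whose TPRs $u,u'$ are $u^*+o_P(1)$. Let them flip $k$ and $k'$ negatives, and let $v,v'$ be their TNRs.

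The negatives flipped by an active labeling are those with the highest scores. So the first labeling flips no negative with score below $\hat f(x)$. The second flips every negative with score at least $\hat f(x)$, and at least a fraction $\delta$ of those at $x'$. Thus $v-v'$ is bounded below by a positive constant.

Now replace $k$ and $k'$ by the floor and ceiling of their mean, keeping the flipped positives of each labeling. The sum of the $j$ highest scores is concave in $j$, so the total of the two linear terms does not decrease. Since both labelings were maximizers, the total of the two values of $\Psi$ cannot decrease either. By uniform continuity,
$$\Psi(u^*,v,p)+\Psi(u^*,v',p)\le2\Psi\big(u^*,\tfrac{v+v'}2,p\big)+o_P(1).$$
This contradicts strict convexity, since $v-v'$ is bounded away from zero. $\square$

For example, take four points with masses $(0.01,\,0.05,\,0.90,\,0.04)$ and $\eta=(1,\,0.4,\,1/90,\,0)$. Assumption R holds. Predicting $+1$ on the first two points gives F$_1=0.6$, G-TP/PR $>0.61$ and AM $>0.85$. A classifier that treats the two middle points alike achieves at most $0.4$, $0.5$ and $0.625$ respectively. So for each of these measures, with probability tending to one, every classifier that is a function of the SVM$^{\text{perf}}$ score has regret above $0.1$.

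## 6 Conclusions

Whether SVM$^{\text{perf}}$ estimates class probabilities is governed by the concavity of its measure in each rate. For the G-Mean, H-Mean and Q-Mean, one run supplies the estimate that the plug-in method of [1] needs. For the other three measures studied there, no post-processing of the score is consistent in general.

Our results concern exact solutions with a dense kernel class, so they do not cover the linear models in the experiments of [1]. We do not claim that the rate in Theorem 7 is optimal.

## Appendix: Complete Proofs for Lemmas

### A.1 Proof of Lemma 2

Write $\varphi=\varphi_s$ and $\tau=1-|F|/|I|$, so that $c=n\varphi'(\tau)/|I|$. For $B\subseteq I$, put $\theta=|B|/|I|$. Since $\bar y$ is active, changing its labels on $B$ cannot increase $J$. Hence
$$\frac1n\sum_{i\in B}z_i\le\varphi(\tau+\theta)-\varphi(\tau)\quad\text{if }B\subseteq F,\qquad\quad\frac1n\sum_{i\in B}z_i\ge\varphi(\tau)-\varphi(\tau-\theta)\quad\text{if }B\subseteq I\setminus F.\tag{5}$$

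If $c=\infty$, then $\tau=0$ and $F=I$, and parts 1 and 2 are trivial. Otherwise, let $\tau'=\tau+\theta$ in the first case of (5) and $\tau'=\tau-\theta$ in the second. With the upper sign in the first case, (5) gives
$$\pm\frac1n\sum_{i\in B}(c-z_i)\ \ge\ \varphi(\tau)+\varphi'(\tau)(\tau'-\tau)-\varphi(\tau')\ \ge\ 2\varphi\big(\tfrac{\tau+\tau'}2\big)-\varphi(\tau)-\varphi(\tau').$$
The last step is the tangent inequality at $\tau$, evaluated at the midpoint.

Taking $B$ to be a singleton proves part 1.

For part 2, let $B$ consist of the indices in $F$, or those in $I\setminus F$, with $|z_i-c|\le w$. The left side is at most $w\theta$. If $\theta\ge\gamma$, the right side is at least $\theta\kappa_\varphi(\gamma)>w\theta$. So $\theta<\gamma$ in both cases.

For part 3, take $B=\{i\in F:z_i>M\}$. By (5),
$$qM\theta\le\frac1n\sum_{i\in B}z_i\le\min\{1,\omega(\theta)\}.$$
Thus $\theta\le1/(qM)$, and the claim follows. $\square$

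### A.2 Proof of Lemma 3

For every active $\bar y$ and every $f$,
$$\frac1n\sum_i\big(c^M_{y_i}(\bar y)-y_if(x_i)\big)_+\ \ge\ \frac1n\sum_{i:\,\bar y_i\ne y_i}\big(c^M_{y_i}(\bar y)-y_if(x_i)\big)=J(\bar y,f)+k(\bar y),$$
where $k(\bar y)$ does not depend on $f$.

Consider the gap in this inequality at $f=\hat f$. By Lemma 2(1), an unflipped index contributes nothing, and a flipped index contributes $\frac1n(y_i\hat f(x_i)-M)_+$. By parts 1 and 3 of that lemma, the gap is at most $\xi$. Averaging over $\pi$ and using (1),
$$\mathcal R_S(\hat f)-\xi\le\mathbf E_\pi[J(\bar y,\hat f)+k(\bar y)]\le\mathbf E_\pi[J(\bar y,g)+k(\bar y)]+\tfrac\lambda2\|g\|^2\le\mathcal R_S(g)+\tfrac\lambda2\|g\|^2.\qquad\square$$

### A.3 Proof of Lemma 4

We may assume $A_Q<1$, since otherwise the bound is trivial.

*Step 1: the excess risk is small.* For $e\in[0,1]$, let $C_e(z)=e\,\ell(1,z)+(1-e)\,\ell(-1,z)$. It attains its minimum over $\mathbb R$ within $[-M,M]$. Let $\psi(e)$ be its smallest minimizer in that interval. Since $\ell(1,\cdot)-\ell(-1,\cdot)$ is nonincreasing, $\psi$ is nondecreasing.

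Any $g$ that comes sufficiently close to the infimum in $A_Q$ for this $\psi$ satisfies $\|g\|\le r_\lambda$. On that ball, $|\mathcal R_Q-\mathcal R_S|\le2U$. Since $\ell$ is 1-Lipschitz in $z$, Lemma 3 gives
$$\mathbf E_Q\Big[C_{\eta(x)}(\hat f(x))-\min_z C_{\eta(x)}(z)\Big]=\mathcal R_Q(\hat f)-\mathcal R_Q(\psi\circ\eta)\le A_Q+\xi+4U.\tag{6}$$

*Step 2: away from the kinks, the excess risk controls the error.* Define
$$\rho_e(z)=e\,\pi(z\le c_+^M)-(1-e)\,\pi(-z\le c_-^M).$$
This function is nonincreasing in $z$ and equals $-C_e'(z)$ almost everywhere. Comparing $C_e(z)$ with $C_e(z\pm w)$ shows that
$$C_e(z)-\min C_e\ge w\max\{\rho_e(z+w),\,-\rho_e(z-w)\}.$$
Consequently,
$$|\rho_e(z)|\le\frac{C_e(z)-\min C_e}{w}+\rho_e(z-w)-\rho_e(z+w).$$
The last difference is at most $e\,\pi(|z-c_+^M|\le w)+(1-e)\,\pi(|{-z}-c_-^M|\le w)$.

Now put $e=\eta(x)$ and $z=\hat f(x)$. Since $a+b\ge1$, and truncation at $M$ does not affect labelings in $G$,
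$$|\hat\eta(x)-\eta(x)|=\frac{|e\,a(z)-(1-e)\,b(z)|}{a(z)+b(z)}\le|\rho_e(z)|+\pi(G^c).$$
Taking expectations and using (6),
$$\mathbf E_Q|\hat\eta-\eta|\le\frac{A_Q+\xi+4U}{w}+\pi(G^c)+\mathbf E_{\bar y\sim\pi}\,\mathbf P_Q\big(|y\hat f(x)-c_y^M(\bar y)|\le w\big).\tag{7}$$

*Step 3: little mass lies near the kinks.* For all real $z$ and $c$,
$$\mathbf 1(|z-c|\le w)\le\frac{(c+2w-z)_+-2(c-z)_++(c-2w-z)_+}{w}\le2\cdot\mathbf 1(|z-c|\le2w).$$
Fix $\bar y\in G$ and apply this within each class $s$, with $z=s\hat f(x)$ and $c=c_s(\bar y)$. Since $c\pm2w\in[-1,M+1]$, replacing $Q$ by $S$ in the expectation of the middle term costs at most $4U/w$ per class. Lemma 2(2), applied with width $2w$, then bounds the probability in (7) by $4\gamma+8U/w$.

For $\bar y\notin G$, bound that probability by 1. Substituting into (7) proves the lemma. $\square$

### A.4 Proof of Lemma 5

Fix $s$, and let $V_s$ be the supremum of $|\mathbf E_S-\mathbf E_D|$ over the functions appearing in the definition of $U$. Symmetrization and the contraction inequality [15, Theorem 4.12] each cost a factor of 2. With independent random signs $\epsilon_i$,
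$$\mathbf EV_s\le4\,\mathbf E\sup_{c,f}\Big|\frac1n\sum_i\epsilon_i\big(c-sf(x_i)\big)\Big|\le\frac{4(M+1+r_\lambda)}{\sqrt n}.$$
Let $V_s'$ be the corresponding supremum of $|\mathbf E_{D_S}-\mathbf E_D|$. For a fixed function, its $D_S$-mean is the conditional expectation of its $S$-mean given $x_1,\dots,x_n$. Jensen's inequality therefore gives $\mathbf EV_s'\le\mathbf EV_s$. The first claim follows from $U\le\sum_s(V_s+V_s')$.

For the second claim, fix $\varepsilon>0$. Under any probability measure, a uniformly bounded class of monotone functions is covered by finitely many brackets of $L_1$-width at most $\varepsilon$ [16, Theorem 2.7.5]. Take such brackets $[\psi_j^-,\psi_j^+]$ for the law of $\eta(x)$, and choose $g_j\in\mathcal H$ with $\mathbf E_\mu|g_j-\psi_j^-\circ\eta|\le\varepsilon$. Then
$$A_Q(\lambda,M)\le\max_j\Big\{\mathbf E_Q\big[\,|g_j-\psi_j^-\circ\eta|+(\psi_j^+-\psi_j^-)\circ\eta\,\big]+\tfrac\lambda2\|g_j\|^2\Big\}.$$
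The right side is at most $2\varepsilon+o(1)$ for $Q=D$. By the law of large numbers, it is at most $2\varepsilon+o_P(1)$ for $Q=D_S$. $\square$

### A.5 Proof of Lemma 6

Given $\varepsilon>0$, choose $g\in\mathcal H$ with $\mathbf E_\mu|g-\mathbf 1_B|\le\varepsilon$. By (1),
$$\Big|\frac1n\sum_i\alpha_iy_ig(x_i)\Big|=\lambda|\langle\hat f,g\rangle|\le\sqrt{2\lambda}\,\|g\|\to0.$$
Since $0\le\alpha_i\le1$, replacing $g$ by $\mathbf 1_B$ changes the left side by at most $\frac1n\sum_i|g(x_i)-\mathbf 1_B(x_i)|\le\varepsilon+o_P(1)$. $\square$
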